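\documentclass[10pt,leqno]{amsart}
\usepackage{amsfonts,amssymb,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Measure}{\mathfrak{M}}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\cost}{c_{\textup{d}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\weakstar}{\rightharpoonup^*}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Bilevel Kantorovich Problem: A Short Convergence Proof]
{Quadratic Regularization of the Bilevel Kantorovich Problem:\\ A Short Convergence Proof}
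\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a bilevel optimization problem whose lower level is the Kantorovich problem of optimal transport. Hillbrecht, Manns, and Meyer proved that solutions of its quadratic regularization accumulate (weakly-$\ast$) at solutions of the original problem if the cost is strictly convex, the fixed marginal is absolutely continuous, and the objective is continuous in the plan. We give a short, self-contained proof of this theorem. It rests on one test of the first-order optimality condition, which bounds the amount by which a regularized plan violates cyclical monotonicity. The argument needs no symmetry of the cost, and a small modification halves the exponent in the condition that couples the regularization parameters.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on a compact set $\Omega_*\subset\R^{d_*}$, and let $\cost$ be a continuous cost on $\Omega:=\Omega_*\times\Omega_*$. The associated Kantorovich problem is
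\begin{equation}\tag{KP}\label{eq:KP}
    \min_{\pi\in\Pi(\mu,\nu)}\ \int_\Omega \cost\dd\pi,
\end{equation}
where $\Pi(\mu,\nu)$ consists of the non-negative measures on $\Omega$ with marginals $\mu$ and $\nu$. In the bilevel problem, $\nu$ and $\cost$ are data, while $\mu$ ranges over the probability measures on a compact set $K$ in the interior of $\Omega_*$:
\begin{equation}\tag{BK}\label{eq:BK}
    \left\{\quad
    \begin{aligned}
        \inf_{\pi,\mu}\quad & \JJ(\pi,\mu)\\
        \text{s.t.}\quad & \mu\in\Prob(K),\quad \pi\text{ solves \eqref{eq:KP}}.
    \end{aligned}
    \right.
\end{equation}
In \cite{HM22,HMM24}, the marginals are mollified at a scale $\delta$, and the term $\frac\gamma2\|\pi\|_{L^2(\Omega)}^2$ from \cite{LMM21} is added to the lower-level objective. Existence of solutions is treated in \cite{HM22} and the finite-dimensional case in \cite{Hil24}; see also the thesis \cite{Hil23}. Our subject is the convergence theorem of Hillbrecht, Manns, and Meyer for $\gamma,\delta\searrow0$, \cite[Theorem~3.5]{HMM24}.

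The difficult point is to show that limits of regularized plans solve \eqref{eq:KP}, although marginals and costs vary along the sequence. In \cite{HMM24}, a solution of the limit problem is turned into a competitor for the regularized problems. It is first transferred to the varying marginals by the gluing lemma, with convergence verified in the Wasserstein distance. It is then mollified, as in the $\Gamma$-convergence results of \cite{CLMW21,LM22}, and its cost and $L^2$-norm are estimated. The proof further uses the generalized Brenier theorem and the solvability of \eqref{eq:BK}, which \cite{HM22} derives from the stability theorem for optimal plans.

We compare the regularized plan with a rearrangement of itself instead. Draw $k$ independent pairs $(x_i,y_i)$ from the plan, and send $x_i$ to $y_{i+1}$ whenever this cyclic exchange lowers the cost. Since $x_i$ and $y_{i+1}$ are independent, the rerouted mass is dominated by the product of the marginals, and this controls its effect on the quadratic term. The resulting inequality passes directly to the limit, so the limit plan has cyclically monotone support. No approximation of plans, gluing, Wasserstein distance, or stability theorem is needed. The solvability of \eqref{eq:KP} and \eqref{eq:BK} comes out of the proof. Apart from basic measure theory and functional analysis, we use only Rademacher's theorem and the embedding $W^{1,p}(\Omega)\hookrightarrow C(\Omega)$.

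Several ideas are taken from earlier work. Rerouting along cycles is the classical way to show that unregularized optimal plans are cyclically monotone \cite{GM96}, and its formulation through a measure on $\Omega^k$ appears in \cite{BGMS09}. The closest predecessor of our strategy is due to Bernton, Ghosal, and Nutz \cite[Lemma~3.1, Proposition~3.2]{BGN22}. They identify limits of entropic optimizers with fixed marginals by estimating the product measure of the improvable cycles. Their estimate comes from the factorization of the entropic density, which is not available here, and Lemma~\ref{lem:exchange} is our substitute for it. The final comparison on the upper level is that of \cite{HMM24}.

Section~\ref{sec:prelim} contains a classical uniqueness lemma, with its proof, and introduces the regularized problems. Section~\ref{sec:feas} establishes the exchange inequality and the convergence of the lower-level solutions. The theorem follows in Section~\ref{sec:opt}.

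\subsection{Notation and Standing Assumptions}

We write $t_+:=\max\{t,0\}$ and denote the (essential) supremum norm by $\|\cdot\|_\infty$. Lebesgue measure is $\lambda$ in every dimension, and absolutely continuous measures are identified with their densities.

\subsubsection*{Domains}
The set $\Omega_*\subset\R^{d_*}$ is compact with non-empty interior. The product $\Omega=\Omega_*\times\Omega_*$ has dimension $d:=2d_*$, is the closure of its interior, and has a Lipschitz boundary. We fix $\rho>0$ and set $K:=\{x\in\Omega_*:\dist(x,\partial\Omega_*)\ge\rho\}$.

\subsubsection*{Marginals}
For compact $X$, let $\Measure(X)=C(X)^*$ be the space of signed regular Borel measures. The probability measures supported in $K$ form a weakly-$\ast$ sequentially compact set $\Prob(K)\subset\Measure(\Omega_*)$. The fixed marginal satisfies $\nu\in\Prob(K)$ and $\nu\ll\lambda$.

\subsubsection*{Cost Function}
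We assume $\cost(x,y)=h(x-y)$ with a strictly convex function $h\colon\R^{d_*}\to\R$. In particular, $\cost$ is Lipschitz on $\Omega$. We fix $p>d$, so that $\cost\in W^{1,p}(\Omega)\hookrightarrow C(\Omega)$.

\subsubsection*{Bilevel Objective}
We take $\JJ\colon\Measure(\Omega)\times\Measure(\Omega_*)\to\R$ to be weakly-$\ast$ lower semicontinuous and to map bounded sets to bounded sets.

\section{Preliminaries and Known Results}\label{sec:prelim}

For $c\in C(\Omega)$ and $k\ge1$, the cost saved by a cyclic exchange is the continuous function on $\Omega^k$ given by
\begin{equation*}
    \Delta_k^c\big((x_i,y_i)_{i=1}^k\big):=\sum_{i=1}^k\big(c(x_i,y_i)-c(x_i,y_{i+1})\big),\qquad y_{k+1}:=y_1 .
\end{equation*}
Note that $\Delta_1^c=0$. A set $\Gamma\subset\Omega$ is \emph{$c$-cyclically monotone} if $\Delta_k^c\le0$ on $\Gamma^k$ for all $k\ge2$. The next lemma and its proof go back to Gangbo and McCann \cite{GM96}, and the potential is that of Rockafellar and R\"uschendorf \cite{Roc66,Rue96}.

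\begin{lemma}\label{lem:unique}
Let $\mu\in\Prob(K)$. If $\pi\in\Pi(\mu,\nu)$ has $\cost$-cyclically monotone support, then $\pi$ is the unique solution of \eqref{eq:KP}.
\end{lemma}

\begin{proof}
Write $c=\cost$ and define, for $z\in\Omega_*$,
\begin{equation*}
    \psi(z):=\inf\Big\{\sum_{i=1}^k\big(c(x_i,y_{i+1})-c(x_i,y_i)\big):\ k\ge1,\ (x_i,y_i)\in\supp\pi,\ y_{k+1}=z\Big\}.
\end{equation*}
Each sum equals $c(x_k,z)-c(x_k,y_1)-\Delta_k^c\ge-2\|c\|_\infty$, and the sums are uniformly Lipschitz in $z$. Hence $\psi$ is finite and Lipschitz. Appending a pair $(x,y)\in\supp\pi$ to the chains that define $\psi(y)$ gives
\begin{equation}\label{eq:contact}
    \psi(z)-\psi(y)\le c(x,z)-c(x,y)\qquad\forall\,z\in\Omega_* .
\end{equation}
The continuous function
\begin{equation*}
    g(x,y):=c(x,y)-\psi(y)-\min_{z\in\Omega_*}\big(c(x,z)-\psi(z)\big)\ge0
\end{equation*}
vanishes exactly on the set $G\supset\supp\pi$ of pairs satisfying \eqref{eq:contact}. Every $\theta\in\Pi(\mu,\nu)$ has the same marginals as $\pi$, so $\int c\dd\theta-\int c\dd\pi=\int g\dd\theta\ge0$. Thus $\pi$ is optimal, and every optimal $\theta$ is concentrated on $G$.

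By Rademacher's theorem and the assumptions on $\nu$, $\nu$-almost every $y$ is an interior point of $\Omega_*$ at which $\psi$ is differentiable. For such a $y$, let $(x,y)\in G$ and $\xi\in\R^{d_*}$. For small $t>0$, \eqref{eq:contact} and convexity yield
\begin{equation*}
    \psi(y-t\xi)-\psi(y)\le h(x-y+t\xi)-h(x-y)\le t\,\big(h(x-y+\xi)-h(x-y)\big).
\end{equation*}
Dividing by $t$ and letting $t\searrow0$ shows that $x-y$ minimizes the strictly convex function $w\mapsto h(w)+\nabla\psi(y)\cdot w$. So $x$ is determined by $y$. Consequently, for every optimal $\theta$ and all compact $A,B\subset\Omega_*$,
\begin{equation*}
    \theta(A\times B)=\nu\big(\{y\in B:(x,y)\in G\text{ for some }x\in A\}\big),
\end{equation*}
the set on the right being compact. This determines $\theta$.
\end{proof}

\subsection{Quadratic Regularization}

Let $\gamma>0$ and $c\in C(\Omega)$, and let $a,b\in L^\infty(\Omega_*)$ be non-negative with the same mass $m>0$. The regularized Kantorovich problem is
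\begin{equation}\tag{KP$_\gamma$}\label{eq:KPgam}
    \min_{\pi\in\Pi(a,b)\cap L^2(\Omega)}\ \int_\Omega c\,\pi\dd\lambda+\frac\gamma2\|\pi\|_{L^2(\Omega)}^2 .
\end{equation}
Its feasible set is closed and convex in $L^2(\Omega)$ and contains $(a\otimes b)/m$, where $(a\otimes b)(x,y):=a(x)b(y)$. The unique solution $\pi=\Sol_\gamma(c,a,b)$ is the projection of $-c/\gamma$ onto this set. It therefore satisfies
\begin{equation}\label{eq:VI}
    \int_\Omega(c+\gamma\pi)(\theta-\pi)\dd\lambda\ge0\qquad\forall\,\theta\in\Pi(a,b)\cap L^2(\Omega).
\end{equation}

Let $\varphi$ be the standard mollifier on $\R^{d_*}$ and $\varphi^\delta:=\delta^{-d_*}\varphi(\cdot/\delta)$. For $0<\delta\le\rho$ and $\mu\in\Prob(K)$, the smoothed marginal is the function $\TT^\delta\mu:=\varphi^\delta*\mu+\delta/\lambda(\Omega_*)$ on $\Omega_*$. Balls of radius $\delta$ centered in $K$ lie in $\Omega_*$. Hence, by Fubini's theorem, $\TT^\delta\mu$ has mass $1+\delta$, and every $v\in C(\Omega_*)$ satisfies
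\begin{equation}\label{eq:Tweak}
    \Big|\int_{\Omega_*}v\,\TT^\delta\mu\dd\lambda-\int_{\Omega_*}v\dd\mu\Big|
    \le\sup_{|x-x'|\le\delta}|v(x)-v(x')|+\delta\|v\|_\infty .
\end{equation}
Moreover,
\begin{equation}\label{eq:Tsup}
    \|\TT^\delta\mu\|_\infty\le C\delta^{-d_*},\qquad C:=\|\varphi\|_\infty+\rho^{d_*+1}/\lambda(\Omega_*).
\end{equation}
The regularized bilevel problem of \cite{HMM24}, in which the cost is an additional variable, is
\begin{equation}\tag{BK$_\gamma^\delta$}\label{eq:BKgam}
    \left\{\quad
    \begin{aligned}
        \inf_{\pi,\mu,c}\quad & \JJ(\pi,\mu)+\tfrac1{p\gamma}\|c-\cost\|_{W^{1,p}(\Omega)}^p\\
        \text{s.t.}\quad & c\in W^{1,p}(\Omega),\quad\mu\in\Prob(K),\quad
        \pi=\Sol_\gamma(c,\TT^\delta\mu,\TT^\delta\nu).
    \end{aligned}
    \right.
\end{equation}
For its solvability, see \cite[Proposition~2.7]{HMM24}. The convergence theorem concerns an arbitrary given sequence of solutions, so this fact does not enter its proof.

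\section{Convergence for Vanishing Regularization}

Fix sequences of positive numbers $\gamma_n\to0$ and $\delta_n\to0$ with $\delta_n\le\rho$. As in \cite{HMM24}, they will be coupled by
\begin{equation}\label{eq:coupling}
    \gamma_n/\delta_n^{d}\to0 .
\end{equation}
We write (BK$_n$) for \eqref{eq:BKgam} with $(\gamma,\delta)=(\gamma_n,\delta_n)$ and abbreviate
\begin{equation*}
    \Sol_n(c,\mu):=\Sol_{\gamma_n}(c,\TT^{\delta_n}\mu,\TT^{\delta_n}\nu).
\end{equation*}
All these plans have mass $1+\delta_n\le1+\rho$.

\subsection{Cyclical Monotonicity of the Limit Plan}\label{sec:feas}

\begin{lemma}[Exchange inequality]\label{lem:exchange}
For every $k\ge2$, the solution $\pi$ of \eqref{eq:KPgam} satisfies
\begin{equation*}
    \int_{\Omega^k}(\Delta_k^c)_+\dd\pi^{\otimes k}\le k\,m^{k-1}\,\gamma\,\|a\|_\infty\|b\|_\infty .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\sigma$ be the restriction of $\pi^{\otimes k}/(k\,m^{k-1})$ to $\{\Delta_k^c>0\}$. Regard $x_i,y_i$ as the coordinate maps of $\Omega^k$, with $y_{k+1}=y_1$. We define the removed and the rerouted mass by the pushforwards
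\begin{equation*}
    \theta^-:=\sum_{i=1}^k(x_i,y_i)_\#\sigma,\qquad
    \theta^+:=\sum_{i=1}^k(x_i,y_{i+1})_\#\sigma .
\end{equation*}
These two measures have the same marginals. The image of $\pi^{\otimes k}$ under $(x_i,y_i)$ is $m^{k-1}\pi$. Its image under $(x_i,y_{i+1})$ is $m^{k-2}\,a\otimes b$, because the two coordinates belong to different factors. Therefore
\begin{equation*}
    0\le\theta^-\le\pi,\qquad 0\le\theta^+\le(a\otimes b)/m .
\end{equation*}
In particular, $\theta^\pm$ have densities in $L^2(\Omega)$, and $\theta:=\pi-\theta^-+\theta^+$ is admissible in \eqref{eq:VI}. This gives
\begin{equation*}
    \int_{\Omega^k}\Delta_k^c\dd\sigma
    =\int_\Omega c\,(\theta^--\theta^+)\dd\lambda
    \le\gamma\int_\Omega\pi\,(\theta^+-\theta^-)\dd\lambda
    \le\gamma\,m\,\|\theta^+\|_\infty
    \le\gamma\,\|a\|_\infty\|b\|_\infty ,
\end{equation*}
which is the claim.
\end{proof}

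\begin{proposition}\label{prop:lower}
Assume \eqref{eq:coupling}. Let $\mu_n\weakstar\mu$ in $\Prob(K)$ and $c_n\to\cost$ in $C(\Omega)$. Then \eqref{eq:KP} has a unique solution $\pi_\mu$, and $\pi_n:=\Sol_n(c_n,\mu_n)\weakstar\pi_\mu$.
\end{proposition}

\begin{proof}
The sequence $\{\pi_n\}$ is bounded, so it has weakly-$\ast$ convergent subsequences. Consider any of them, with limit $\pi$. By \eqref{eq:Tweak}, $\pi\in\Pi(\mu,\nu)$.

Fix $k\ge2$. Along the subsequence, $\pi_n^{\otimes k}\weakstar\pi^{\otimes k}$, since the masses are bounded and tensor products of continuous functions span a dense subspace of $C(\Omega^k)$. Also, $\Delta_k^{c_n}\to\Delta_k^{\cost}$ uniformly. Lemma~\ref{lem:exchange} and \eqref{eq:Tsup} thus yield
\begin{equation}\label{eq:limit}
    \int_{\Omega^k}(\Delta_k^{\cost})_+\dd\pi^{\otimes k}
    =\lim_{n}\int_{\Omega^k}(\Delta_k^{c_n})_+\dd\pi_n^{\otimes k}
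    \le k\,C^2\lim_{n}\frac{\gamma_n}{\delta_n^{d}}=0 .
\end{equation}
By continuity, $\Delta_k^{\cost}\le0$ on $\supp(\pi^{\otimes k})=(\supp\pi)^k$. Lemma~\ref{lem:unique} shows that $\pi$ is the unique solution of \eqref{eq:KP}. As the bounded sequence $\{\pi_n\}$ has only this accumulation point, it converges.
\end{proof}

\subsection{Optimality of the Limit}\label{sec:opt}

\begin{theorem}\label{thm:main}
Besides the standing assumptions, let the following conditions hold:
\begin{enumerate}[label=\textup{(\arabic*)}]
    \item\label{it:usc} for every $\mu$, the map $\JJ(\cdot,\mu)$ is sequentially weakly-$\ast$ upper semicontinuous;
    \item the parameters satisfy \eqref{eq:coupling}.
\end{enumerate}
Let $(\bar\pi_n,\bar\mu_n,\bar c_n)$ solve \textup{(BK$_n$)} for each $n$. Then $\bar c_n\to\cost$ in $W^{1,p}(\Omega)$, the sequence $\{(\bar\pi_n,\bar\mu_n)\}$ has a weakly-$\ast$ convergent subsequence, and the limit of every such subsequence solves \eqref{eq:BK}.
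\end{theorem}

\begin{proof}
Let $\mu\in\Prob(K)$ be arbitrary. The triple $(\Sol_n(\cost,\mu),\mu,\cost)$ is feasible for (BK$_n$), so
\begin{equation}\label{eq:compare}
    \JJ(\bar\pi_n,\bar\mu_n)+\frac1{p\gamma_n}\|\bar c_n-\cost\|_{W^{1,p}(\Omega)}^p
    \le\JJ\big(\Sol_n(\cost,\mu),\mu\big).
\end{equation}
All measures here have mass at most $1+\rho$. Hence both values of $\JJ$ stay bounded, and $\bar c_n\to\cost$ in $W^{1,p}(\Omega)$ and thus in $C(\Omega)$. The mass bound also provides a weakly-$\ast$ convergent subsequence of $\{(\bar\pi_n,\bar\mu_n)\}$.

Let $(\bar\pi,\bar\mu)$ be the limit of any such subsequence. Then $\bar\mu\in\Prob(K)$, and Proposition~\ref{prop:lower} gives $\bar\pi=\pi_{\bar\mu}$. Applied to constant sequences, it also gives $\Sol_n(\cost,\mu)\weakstar\pi_\mu$. Lower semicontinuity, \eqref{eq:compare}, and \ref{it:usc} imply that, along the subsequence,
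\begin{equation*}
    \JJ(\pi_{\bar\mu},\bar\mu)\le\liminf_n\JJ(\bar\pi_n,\bar\mu_n)
    \le\limsup_n\JJ\big(\Sol_n(\cost,\mu),\mu\big)\le\JJ(\pi_\mu,\mu).
\end{equation*}
The feasible points of \eqref{eq:BK} are exactly the pairs $(\pi_\mu,\mu)$ with $\mu\in\Prob(K)$, so $(\bar\pi,\bar\mu)$ is optimal.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~3.5]{HMM24}, where $\mu$ and $\nu$ are called $\mu_1$ and $\mu_2^{\textup{d}}$. Hypotheses (1)--(3) of that theorem are among our standing assumptions, except that we do not require $h$ to be even. Hypotheses (4) and (5) are the two conditions above.
\end{remark}

We close with a refinement that is not needed for the theorem. Since $\nu$ has a density, only the smoothing of the first marginal has to be compensated by $\gamma_n$.

\begin{corollary}
Theorem~\ref{thm:main} remains true if \eqref{eq:coupling} is weakened to $\gamma_n/\delta_n^{d/2}\to0$.
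\end{corollary}

\begin{proof}
Let $M>0$. In the proof of Lemma~\ref{lem:exchange}, restrict $\sigma$ further to the tuples with $b(y_i)\le M$ for all $i$. Then $\|\theta^+\|_\infty\le M\|a\|_\infty/m$. The discarded tuples have $\pi^{\otimes k}$-measure at most $k\,m^{k-1}\int_{\{b>M\}}b\dd\lambda$, and $|\Delta_k^c|\le2k\|c\|_\infty$. Hence
\begin{equation*}
    \int_{\Omega^k}(\Delta_k^c)_+\dd\pi^{\otimes k}
    \le k\,m^{k-1}\Big(\gamma M\|a\|_\infty+2k\|c\|_\infty\int_{\{b>M\}}b\dd\lambda\Big).
\end{equation*}
Use this bound in \eqref{eq:limit}. For fixed $M$, the first term tends to zero by \eqref{eq:Tsup}. The functions $b_n:=\TT^{\delta_n}\nu$ converge in $L^1(\Omega_*)$ to the density of $\nu$ and are therefore uniformly integrable. So the second term tends to zero as $M\to\infty$, uniformly in $n$. The left-hand side of \eqref{eq:limit} thus still vanishes, and \eqref{eq:coupling} was used nowhere else.
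\end{proof}

\end{document}
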